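# Removing the step size restriction from preconditioned second-order convex splitting for smooth semilinear energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned second-order convex splitting algorithm of Shen and Sun combines BDF2, Adams–Bashforth extrapolation of the nonlinearity, and an extrapolated proximal term. Its convergence theory requires a small step size, however large the preconditioner is. We remove this restriction when the implicit part is convex quadratic, the explicit part has locally Lipschitz third derivatives, and the energy is level-bounded. In finite dimensions, a sufficiently large preconditioner, depending on the problem and the initial energy, gives energy stability for every step size and every sequence of extrapolation parameters in $[0,1]$. The iterates converge for every finite step size under the Kurdyka–Łojasiewicz property. The result fails for Hölder continuous third derivatives.

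The same argument proves unconditional energy stability of the classical BDF2 scheme stabilized only by a second difference. For Allen–Cahn and graph Ginzburg–Landau energies with a smoothly truncated potential, the scaled stabilizer depends only on the potential. For Fourier–Galerkin Allen–Cahn and Cahn–Hilliard schemes with the quartic potential in dimension at most three, it depends on the interface width $\varepsilon$ and on bounds for the data. Finally, consider the truncated, spatially continuous model on a smooth star-shaped domain with pure-phase boundary values. With full extrapolation and large steps, $O(\varepsilon^{-4/3})$ iterations reduce the energy by any fixed factor, from any initial state. This order is sharp, while the previously admissible steps need at least order $\varepsilon^{-2}$ iterations to remove a droplet.

**MSC codes.** 65K10, 65M12, 65F08, 90C26.

## 1 Introduction

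We consider the nonconvex problem
$$\min_u\ E(u)=H(u)+F(u),\tag{1.1}$$
where $H$ is convex quadratic and $F$ is smooth, with gradient $f$. Phase-field energies and the graph Ginzburg–Landau model for segmentation have this form.

Shen and Sun [13] proposed the iteration
$$\frac{3u^{n+1}-4u^n+u^{n-1}}{2\tau}+M(u^{n+1}-y^n)+\nabla H(u^{n+1})+2f(u^n)-f(u^{n-1})=0,\tag{1.2}$$
where $y^n=u^n+\beta_n(u^n-u^{n-1})$ and $M\succeq0$ provides the preconditioning. They allow general convex $H$. Using the Kurdyka–Łojasiewicz (KL) property, they prove convergence when $f$ is $L$-Lipschitz and $\tau<1/(2L)$.

For the Allen–Cahn equation with potential $W$, the choice $\beta_n=1$, $M=a\varepsilon^{-2}I$ gives the stabilized second-order scheme of Shen and Yang [12]:
$$\frac{3u^{n+1}-4u^n+u^{n-1}}{2\tau}+\frac a{\varepsilon^2}(u^{n+1}-2u^n+u^{n-1})=\Delta u^{n+1}-\frac{2W'(u^n)-W'(u^{n-1})}{\varepsilon^2}.\tag{1.3}$$
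Second-difference stabilization appears earlier in the work of Xu and Tang [16]. Its purpose is to permit large steps, yet the energy estimate in [12, Lemma 2.3] requires $\tau\lesssim\varepsilon^2$ for every $a$.

Li and Qiao [9] study several second-order stabilizations of the two-dimensional Cahn–Hilliard equation, with constants depending on $\varepsilon$ and the data; see also [15, Remark 2.4]. Wang and Yu [14, 15] obtain unconditional stability by adding a further stabilizer involving the first difference $\tau(u^{n+1}-u^n)$. Energy laws for general implicit-explicit multistep methods are developed in [11]. We know of no earlier proof that (1.3) itself is stable for all steps.

The distinction between first and second differences matters for optimization. Dondl, Onwunta, Striet and Wojtowytsch [5] show that first-order convex splitting gains its stability by slowing interfaces to an effective step of order $\varepsilon^2$. Akande et al. [1] add momentum. Their provably stable method does not accelerate in experiments, while their faster method has no energy guarantee.

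This paper makes three contributions.

1. In finite dimensions, for $F\in C^{3,1}_{\rm loc}$ and level-bounded $E$, the step restriction can be replaced by $M+\tau^{-1}I\succeq a_0I$. Here $a_0$ depends on the problem and the initial energy, and $\beta_n\in[0,1]$ is arbitrary (Theorem 1). One cannot replace $C^{3,1}$ by $C^{3,\alpha}$ for any $\alpha<1$ (Theorem 2).

2. For a smoothly truncated potential, (1.3) is unconditionally stable once $a\ge a_0(W)$. The same constant works on all weighted graphs (Theorem 3). For the quartic potential we treat Fourier–Galerkin Allen–Cahn and Cahn–Hilliard schemes in dimension $d\le3$, with a stabilizer depending on $\varepsilon$ and the data (Theorem 4).

3. Large steps accelerate. For the truncated potential on a smooth star-shaped domain with boundary value $-1$, the iteration count of (1.3) has sharp order $\varepsilon^{-4/3}+\tau^{-1}$ for $\tau\ge\varepsilon^2$ (Theorem 5). The upper bound holds for every initial state of finite energy, so interfaces may be rough and may change topology.

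Stability here includes $E(u^n)\le E(u^0)$ for all $n$ when $u^{-1}=u^0$, together with a summable dissipation. We do not claim that $E(u^n)$ decreases at each step.

The difficulty is clearest at $\beta_n=1$ and $\tau=\infty$. The scheme then dissipates only second differences, while the discrete chain rule leaves a term cubic in the first differences. No size of $M$ absorbs this term by a direct estimate. We remove it by comparing the equation at two times $k$ steps apart and using the symmetry of the Hessian. The remaining terms are quartic, and an interpolation inequality in time bounds them by second differences.

Section 2 fixes the setting. Section 3 proves the energy estimate, convergence, and the sharpness of the smoothness assumption. Section 4 treats Ginzburg–Landau models, and Section 5 concludes.

## 2 Preliminary

One setting covers all our applications. Let $\mu$ be a finite measure and $Y$ a finite-dimensional Euclidean space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu;Y)$. For a bounded self-adjoint $B\succeq0$, put $\|v\|_B^2=\langle Bv,v\rangle$.

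The unknown belongs to an affine subspace $u_*+V$ of $L^2(\mu;Y)$, on which
$$H(u+v)=H(u)+H'(u)v+\tfrac12\mathfrak a(v,v),\qquad F(u)=\int\Phi(u)\,d\mu .$$
Here $\mathfrak a$ is a symmetric positive semidefinite form on $V$, and $f(u)=\nabla\Phi(u)$. A general finite-dimensional problem corresponds to a unit point mass $\mu$ and $V=Y$.

The class $C^{3,1}$ consists of functions with Lipschitz third derivatives. Each application will be reduced to the following assumption, by a cutoff if necessary.

**Assumption 1.** $\Phi\in C^{3,1}(Y)$, and there are $\Lambda,U>0$ such that
$$\|D^2\Phi\|\le\Lambda,\qquad \|D^3\Phi\|\le\Lambda/U,\qquad \operatorname{Lip}(D^3\Phi)\le\Lambda/U^2,$$
and $D^3\Phi(u)=0$ for $|u|>U$.

**Definition 1** (KL property [2]). A $C^1$ function $E$ on a Euclidean space is a KL function if, for every $\bar u$, there are $\nu>0$ and a continuous concave $\varphi:[0,\nu)\to[0,\infty)$ with the following properties. We have $\varphi(0)=0$, $\varphi\in C^1(0,\nu)$, $\varphi'>0$, and
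$$\varphi'(E(u)-E(\bar u))\,\|\nabla E(u)\|\ge1$$
for all $u$ near $\bar u$ with $0<E(u)-E(\bar u)<\nu$.

One pair $(\nu,\varphi)$ can be used in a neighborhood of any compact set on which $E$ is constant [3, Lemma 6]. Semi-algebraic functions are KL functions [2]. A function is *level-bounded* if its sublevel sets are bounded.

## 3 Algorithm formulation and convergence analysis

### 3.1 The algorithm

Write $\delta x_n=x_n-x_{n-1}$, and set
$$w_n=u^n-u^{n-1},\quad r_n=\delta w_n,\quad p_n=w_n+\tfrac12r_n,\quad f_n=f(u^n),\quad\theta_n=1-\beta_{n-1}.$$
Let $M,\Gamma\succeq0$ be bounded self-adjoint operators such that $B=M+\Gamma$ is positive definite.

**Algorithm 1.**

1. Choose $u^{-1},u^0\in u_*+V$.
2. For $n=1,2,\dots$, choose any $\beta_{n-1}\in[0,1]$ and find $u^n\in u_*+V$ such that
$$H'(u^n)v+\langle2f_{n-1}-f_{n-2}+s_n,v\rangle=0\quad\text{for all }v\in V,\tag{3.1}$$
where $s_n=M(r_n+\theta_nw_{n-1})+\Gamma p_n$.

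For $\Gamma=\tau^{-1}I$ this is (1.2), and $\tau=\infty$ means $\Gamma=0$. In all our applications (3.1) is a uniquely solvable linear problem. The parameters $\beta_n$ may depend on the iterates, so FISTA parameters with any restart rule are allowed.

We will also use (3.1) in the form
$$E'(u^n)v=\langle h_n,v\rangle,\qquad h_n=\delta^2f_n-s_n.\tag{3.2}$$
Define
$$\bar E_n=\tfrac12E(u^n)+\tfrac12E(u^n+w_n),\qquad A_n=\bar E_n+\|w_n\|_B^2,$$
$$D_n=\|r_n\|_B^2+\theta_n\|w_{n-1}\|_M^2+\|w_n\|_\Gamma^2 .$$
The Cauchy–Schwarz inequality gives
$$|\langle s_n,v\rangle|\le\sqrt{2D_n}\,\|v\|_B,\qquad D_n\le3\big(\|w_n\|_B^2+\|w_{n-1}\|_B^2\big).\tag{3.3}$$
Our goal is the energy inequality
$$E(u^N)+\frac1{64}\Big(\|w_N\|_B^2+\sum_{n=j+1}^ND_n\Big)\le A_j,\qquad0\le j<N.\tag{3.4}$$
If $u^{-1}=u^0$, then $A_0=E(u^0)$. Since the starting pair is arbitrary, a shift of indices reduces the proof of (3.4) to $j=0$.

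**Remark 1.** Inequality (3.4) also yields a decreasing modified energy. The quantity $\widetilde E_n=\min_{0\le j\le n}\big(A_j-\frac1{64}\sum_{i=j+1}^nD_i\big)$ satisfies
$$\widetilde E_{n+1}\le\widetilde E_n-D_{n+1}/64,\qquad \min\{E(u^n),A_n\}\le\widetilde E_n\le A_n .$$

### 3.2 The energy estimate

Suppose that Assumption 1 holds. Dividing $u$ by $U$, the energy by $\Lambda U^2$, and $M,\Gamma$ by $\Lambda$, we may take $\Lambda=U=1$. We use this normalization in Lemmas 1 and 2 and Proposition 1. There $C$ is an absolute constant, and $C_k$ depends only on the integer $k\ge1$.

For $u,w\in Y$ put
$$[w]=(1+|w|^2)^{1/2},\qquad m(u,w)=(1+|u|^2+|w|^2)^{1/2},\qquad\rho(u,w)=\frac{|w|^4[w]}{m(u,w)^3}.$$
For each $K$ there is $c_K>0$ such that
$$\rho(u,w)\ge c_K\min\{|w|^4,|w|^2\}\quad\text{if }|u|\le K[w].\tag{3.5}$$
The next two lemmas concern arbitrary sequences in $Y$. Set $\rho_n=\rho(u^n,w_n)$ and
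$$c_n=\big(D^2\Phi(u^n)-D^2\Phi(u^{n-1})\big)(w_n,w_n),$$
$$P_n=\tfrac12\Phi(u^n)+\tfrac12\Phi(u^n+w_n)-\tfrac12D^2\Phi(u^n)(w_n,w_n).$$

**Lemma 1.** *The following estimates hold, the last for $n\ge k$:*
$$|\delta^2f_n|^2\le C(\rho_n+|r_n|^2),\tag{3.6}$$
$$\big|(2f_{n-1}-f_{n-2})\cdot p_n-\delta P_n+\tfrac23c_n\big|\le C(\rho_n+|r_n|^2),\tag{3.7}$$
$$\big|\delta f_n\cdot w_{n-k}-\delta f_{n-k}\cdot w_n-kc_n\big|\le C_k\Big(\rho_n+\sum_{j=n-k+1}^n|r_j|^2\Big).\tag{3.8}$$

*Proof.* Write $u=u^n$, $w=w_n$, $r=r_n$ and $b=\max_{n-k<j\le n}|r_j|$, taking $k=1$ for the first two estimates. All points at which $\Phi$ or its derivatives are evaluated lie within $C_k(|w|+b)$ of $u$. Note that
$$\delta\big(\Phi(u^n)+\Phi(u^n+w_n)\big)=\Phi(u+w)-\Phi(u-w)+\Phi(u)-\Phi(u-r).\tag{3.9}$$
Let $\ell$ be any of the three left-hand sides. We establish three bounds.

(a) Since $D^2\Phi$ is bounded, $\ell\le C_k(|w|^2+b^2)$. For (3.7), the first-order terms cancel by (3.9).

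(b) Suppose $|u|>1+C_k(|w|+b)$. Then $\Phi$ is quadratic, with Hessian $Q$ say, on a ball containing all the points. The three left-hand sides equal $|Qr|^2$, $\frac34|Q(r,r)|$ and $0$. Thus $\ell\le Cb^2$.

(c) Suppose $|w|,b\le1$. Put $Q=D^2\Phi(u)$, $T=D^3\Phi(u)$ and $t=T(w,w,w)$. Write $O_*$ for terms bounded by $C_k(|w|^4+b^2)$; these include $|w|^2b$. Taylor's formula gives $c_n=t+O_*$ and
$$\begin{aligned}
\delta^2f_n&=Qr+T(w,w,\cdot)+O(|w|^3+|w|b+b^2),\\
\tfrac12\delta\big(\Phi(u^n)+\Phi(u^n+w_n)\big)&=f_n\cdot p_n+\tfrac16t+O_*,\\
\delta\big(D^2\Phi(u^n)(w_n,w_n)\big)&=t+2Q(r,w)+O_* .
\end{aligned}$$
Consequently $|\delta^2f_n|^2=O_*$, and
$$\begin{aligned}
(2f_{n-1}-f_{n-2})\cdot p_n&=f_n\cdot p_n-Q(r,w)-t+O_*,\\
\delta P_n&=f_n\cdot p_n-Q(r,w)-\tfrac13t+O_* .
\end{aligned}$$
For (3.8), write $\delta f_j=Q_jw_j$, where $Q_j=\int_0^1D^2\Phi(u^j-\sigma w_j)\,d\sigma$ is symmetric. We have $Q_n-Q_{n-k}=kT(w,\cdot,\cdot)+O_k(b+|w|^2)$, so
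$$\delta f_n\cdot w_{n-k}-\delta f_{n-k}\cdot w_n=(Q_n-Q_{n-k})(w_n,w_{n-k})=kt+O_* .$$
Thus $\ell=O_*$ for all three expressions.

If $b\ge|w|$, bound (a) proves the lemma. If $b<|w|$, bound (b) lets us assume $|u|\le C_k[w]$, so (3.5) applies. We then use (a) when $|w|\ge1$ and (c) otherwise. ∎

The next lemma is a truncated discrete version of the Gagliardo–Nirenberg inequality $\|u'\|_4^2\le C\|u\|_\infty\|u''\|_2$.

**Lemma 2.** *For every $T\ge1$,*
$$\sum_{n=1}^N\rho_n\le C\Big(|w_0|^2+|w_N|^2+T^3\sum_{n=1}^N|r_n|^2+\frac1T\sum_{n=1}^N|r_n|\,|u^n|\,\mathbf 1_{\{|u^n|>T\}}\Big).$$

*Proof.* Let $\Psi(u,w)=|w|^2(u\cdot w)/([w]\,m(u,w))$. Then $|\Psi|\le|w|^2$, $|\nabla_w\Psi|\le5|w|^2/[w]$, and
$$w\cdot\nabla_u\Psi=\frac{|w|^2\big(|w|^2m^2-(u\cdot w)^2\big)}{[w]\,m^3}\ge\rho(u,w).$$
Moreover, $m(u-\sigma w,w)\le2m(u,w)$ for $0\le\sigma\le1$, and $w\mapsto|w|^2/[w]$ is Lipschitz. Changing first $u$ and then $w$, we obtain
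$$\Psi(u^n,w_n)-\Psi(u^{n-1},w_{n-1})\ge\frac{\rho_n}8-C|r_n|\Big(\frac{|w_n|^2}{[w_n]}+|r_n|\Big).$$
If $|u^n|\le T[w_n]$, then $|w_n|^2/[w_n]\le(2T)^{3/2}\rho_n^{1/2}$, and we apply Young's inequality. Otherwise $|u^n|>T$ and $|w_n|^2/[w_n]\le|u^n|/T$. Summing over $n$ completes the proof. ∎

For a sequence generated by Algorithm 1 we apply these lemmas pointwise. Fix $N\ge1$ and put
$$Z=\|w_0\|_B^2+\|w_N\|_B^2+\sum_{n=1}^ND_n,\qquad \mathcal R=\|w_0\|^2+\|w_N\|^2+\sum_{n=1}^N\Big(\|r_n\|^2+\int\rho_n\,d\mu\Big).$$

**Proposition 1.** *Let $\Lambda=U=1$ and $B\succeq I$. There is an absolute constant $\eta\in(0,1]$ such that $\mathcal R\le\eta Z$ implies (3.4) with $j=0$.*

*Proof.* *Step 1: reduction to the cubic term.* Since $H$ is quadratic, the classical BDF2 identity [4] reads
$$H'(u^n)p_n=\tfrac12\delta\big(H(u^n)+H(u^n+w_n)\big)+\tfrac14\mathfrak a(r_n,r_n).$$
Take $v=p_n$ in (3.1), sum, and use (3.7). With $\mathcal C=\sum_{n=1}^N\int c_n\,d\mu$, this gives
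$$\bar E_N-\bar E_0+\sum_{n=1}^N\langle s_n,p_n\rangle\le\tfrac23\mathcal C+C\mathcal R.\tag{3.10}$$
As $p_n=w_{n-1}+\frac32r_n$ and $0\le\theta_n\le1$,
$$\begin{aligned}
\langle s_n,p_n\rangle&=\tfrac12\delta\|w_n\|_B^2+\|r_n\|_M^2+\theta_n\|w_{n-1}\|_M^2+\tfrac32\theta_n\langle Mw_{n-1},r_n\rangle+\|w_n\|_\Gamma^2+\tfrac34\|r_n\|_\Gamma^2\\
&\ge\tfrac12\delta\|w_n\|_B^2+\tfrac14D_n .
\end{aligned}$$
We use this for $n<N$.

At the last step, (3.2) and (3.6) give
$$\bar E_N\ge E(u^N)+\tfrac12\langle h_N,w_N\rangle-\tfrac14\|w_N\|^2\ge E(u^N)-\tfrac12\langle s_N,w_N\rangle-C\mathcal R .$$
Put $x=w_N$, $y=w_{N-1}$ and $\beta=\beta_{N-1}$. Then
$$\begin{aligned}
\langle s_N,p_N-\tfrac12x\rangle+\tfrac12\|y\|_B^2
={}&\|x\|_M^2-(\tfrac12+\beta)\langle Mx,y\rangle+\tfrac{1+\beta}2\|y\|_M^2\\
&+\tfrac32\|x\|_\Gamma^2-\tfrac54\langle\Gamma x,y\rangle+\tfrac34\|y\|_\Gamma^2\\
\ge{}&\tfrac18\big(\|x\|_B^2+\|y\|_B^2\big)\ge\tfrac1{32}\big(\|w_N\|_B^2+D_N\big),
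\end{aligned}$$
where the last inequality uses (3.3). Inserting these estimates into (3.10) yields
$$E(u^N)+\tfrac1{32}\big(Z-\|w_0\|_B^2\big)\le\bar E_0+\tfrac12\|w_0\|_B^2+\tfrac23\mathcal C+C\mathcal R.\tag{3.11}$$

*Step 2: the cubic term.* We claim that, for every $k\ge1$,
$$|\mathcal C|\le Ck^{-1/2}Z+C_k\mathcal R.\tag{3.12}$$
Since $|c_n|\le2|w_n|^2$ and $w_n=w_0+r_1+\dots+r_n$, the indices $n\le k+1$ contribute at most $C_k\mathcal R$. We may therefore assume $N\ge k+2$.

For $n\ge2$, equation (3.2) gives $\mathfrak a(w_n,v)+\langle\delta f_n,v\rangle=\langle\delta h_n,v\rangle$. By the symmetry of $\mathfrak a$, for $n\ge k+2$,
$$\langle\delta f_n,w_{n-k}\rangle-\langle\delta f_{n-k},w_n\rangle=\langle\delta h_n,w_{n-k}\rangle-\langle\delta h_{n-k},w_n\rangle .$$
Let $J$ be the sum of either side over $k+2\le n\le N$. By (3.8), $|k\mathcal C-J|\le C_k\mathcal R$. Summation by parts on the right-hand side gives
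$$\begin{aligned}
J={}&\langle h_N,w_{N-k}\rangle-\langle h_{k+1},w_1\rangle-\langle h_{N-k},w_N\rangle+\langle h_1,w_{k+1}\rangle\\
&-\sum_{n=k+2}^N\big(\langle h_{n-1},r_{n-k}\rangle-\langle h_{n-k-1},r_n\rangle\big).
\end{aligned}$$
By (3.3), (3.6) and $\mathcal R\le Z$, we have $\sum_{n=1}^N\|h_n\|_{B^{-1}}^2\le CZ$. The last sum is therefore bounded by $CZ$, independently of $k$.

Each $w_i$ in the first line is within $k+1$ steps of an endpoint, so $\|w_i\|_B^2\le(k+2)Z$. Hence $|J|\le C\sqrt k\,Z$, which proves (3.12).

Choose first $k$ large and then $\eta$ small, so that the last two terms in (3.11) total at most $Z/64$. This gives (3.4). ∎

We now return to general $\Lambda$ and $U$.

**Proposition 2.** *There is an absolute constant $C_*$ with the following property. If Assumption 1 holds, $B\succeq C_*\Lambda I$, and $|u^n|\le U$ almost everywhere for $1\le n\le N$, then (3.4) holds for all $j<N$.*

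*Proof.* After normalization, Lemma 2 with $T=1$ gives $\mathcal R\le CZ/C_*$. Apply Proposition 1, shifting the indices when $j>0$. ∎

### 3.3 Convergence results

**Theorem 1.** *Let $H$ be convex quadratic on a finite-dimensional Euclidean space, let $F\in C^{3,1}_{\rm loc}$, and let $E$ be level-bounded. For every $e\in\mathbb R$ there is $a_0=a_0(H,F,e)$ with the following property. If*
$$0<\tau\le\infty,\qquad M\succeq0,\qquad M+\tau^{-1}I\succeq a_0I,\qquad\beta_n\in[0,1],\qquad A_0\le e,$$
*then the sequence generated by (1.2) satisfies these statements.*

(i) *Inequality (3.4) holds for all $j<N$. In particular, $E(u^n)\le E(u^0)$ if $u^{-1}=u^0$.*

(ii) *The sequence is bounded and $\sum_n\|\nabla E(u^n)\|^2<\infty$. Every accumulation point is critical.*

(iii) *If $\tau<\infty$ and $E$ is a KL function, then $\sum_n\|u^{n+1}-u^n\|<\infty$, and $u^n$ converges to a critical point.*

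*Proof.* (i) Adding a constant and enlarging $e$, we may assume $E\ge0$ and $e>0$. Let $\{E\le2e\}$ lie in the ball of radius $R_0$. Multiply $F$ by a smooth cutoff that equals one near the closed ball of radius $R_0+1$ and is supported in the ball of radius $U=R_0+2$. The product $\Phi$ satisfies Assumption 1 for some $\Lambda$. Take $a_0\ge\max\{e,C_*\Lambda\}$.

We prove by induction that
$$\|u^n\|\le R_0,\qquad\|w_n\|\le1,\qquad\|w_n\|_B^2\le64e .$$
For $n=0$ this follows from $A_0\le e$. Suppose it holds for $n<N$. Taking $v=w_N$ in (3.1) gives
$$\|w_N\|_B^2+\mathfrak a(w_N,w_N)\le\|w_{N-1}\|_B\|w_N\|_B-H'(u^{N-1})w_N-\langle2f_{N-1}-f_{N-2},w_N\rangle.\tag{3.13}$$
The last two terms are bounded by $G\|w_N\|$, with $G=G(H,F,R_0)$. Thus $\|w_N\|\le8\sqrt{e/a_0}+G/a_0$, which is at most $1$ for large $a_0$.

All points $u^{-1},\dots,u^N$, and $u^j+w_j$ for $0\le j<N$, therefore lie where $\Phi=F$. Proposition 2 gives (3.4). Its case $j=0$ closes the induction.

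(ii) Boundedness was just proved. By (3.4), $\sum D_n<\infty$. Lemma 2 and (3.6) give $\sum\|\delta^2f_n\|^2<\infty$. Now use (3.2) and (3.3).

(iii) We adapt the KL argument of [2, 3] to the tails of the dissipation. Constants may now depend on $M$ and $\tau$. Put
$$b_j=\|w_j\|+\|w_{j-1}\|,\qquad T_j=\sum_{n>j}\|w_n\|^2 .$$
Since $\tau<\infty$, both tend to zero. We may assume $T_j>0$ for all $j$, as otherwise the sequence is eventually constant.

By (3.2), $\|\nabla E(u^j)\|\le Cb_j$, so $A_j\le E(u^j)+Cb_j^2$. Inequality (3.4) then shows that $\limsup E(u^n)\le\liminf E(u^n)$. Hence $E(u^n)$ has a limit $\zeta$. Letting $N\to\infty$ in (3.4) gives
$$T_j\le C_1\big(E(u^j)-\zeta+b_j^2\big).$$
Let $\varphi$ be the function of Definition 1 for the compact set of accumulation points. Set $\phi(t)=\sqrt t+\varphi(t/(2C_1))$. For each $j$, either $T_j\le2C_1b_j^2$ or $E(u^j)-\zeta\ge T_j/(2C_1)$. In both cases $\phi'(T_j)b_j\ge c>0$ for large $j$; the second case uses the KL inequality and the monotonicity of $\varphi'$.

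Concavity now gives $c\|w_{j+1}\|^2\le b_j(\phi(T_j)-\phi(T_{j+1}))$. Therefore
$$\|w_{j+1}\|\le\tfrac14\big(\|w_j\|+\|w_{j-1}\|\big)+c^{-1}\big(\phi(T_j)-\phi(T_{j+1})\big).$$
Summation proves finite length. The limit is critical by (ii). ∎

### 3.4 Sharpness of the smoothness assumption

**Theorem 2.** *There is a level-bounded $F:\mathbb R^2\to\mathbb R$ with Lipschitz gradient, belonging to $C^{3,\alpha}_{\rm loc}$ for every $\alpha<1$, with the following property. Let $H=0$, $\beta_n=1$ and $M=aI$, with any $a>0$. For all sufficiently large $\tau\le\infty$, iteration (1.2) has a periodic orbit of noncritical points with $|u^n|\le2$ and $\|w_n\|_B\le1$.*

These orbits have $A_0$ bounded independently of $a$. Thus no $a_0$ makes Theorem 1(i) or (ii) true for this $F$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $j\ge1$ let
$$R_j=1+2^{-j},\qquad\ell_j=2^{-j-3},\qquad N_j=2^{j^2+2}.$$
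Let $\chi$ be smooth, supported in $(-2,2)$, and equal to one near $[-1,1]$. Define
$$F_j(Re^{i\phi})=\chi\Big(\frac{R-R_j}{\ell_j}\Big)\Big(\frac{j(R-R_j)^2}{2\ell_jN_j^2}+\frac{j\cos(N_j\phi)}{N_j^4}\Big).$$
The supports are disjoint and lie in $1<|u|<2$. We have $\|F_j\|_{C^3}\le C^j/N_j$ and $\|F_j\|_{C^4}\le C^j$. By interpolation, $\sum F_j$ converges in $C^{3,\alpha}$ for every $\alpha<1$. Let $F$ be this sum plus a smooth function that vanishes for $|u|\le2$ and equals $|u|^2$ for $|u|\ge3$.

Put $\vartheta=2\pi/N_j$ and $z=1-e^{-i\vartheta}$. Consider $u^n=Re^{i(\phi+n\vartheta)}$ with $|R-R_j|\le\ell_j$. Then $w_n=zu^n$ and $r_n=z^2u^n$. By rotational symmetry,
$$f_n=\nu u^n,\qquad \nu=\frac{j(R-R_j)}{R\,\ell_jN_j^2}-i\,\frac{j\sin(N_j\phi)}{R^2N_j^3}.$$
Equation (1.2) is equivalent to
$$\nu=\nu_*:=-\frac{az^2+\tau^{-1}(z+z^2/2)}{1-z^2}.$$
Since $z=i\vartheta+O(\vartheta^2)$, for $\tau\ge N_j^2$ we have
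$$|\operatorname{Re}\nu_*|\le C(1+a)N_j^{-2},\qquad|\operatorname{Im}\nu_*|\le C(1+a)N_j^{-3}.$$
Fix $j$ sufficiently large in terms of $a$. By the intermediate value theorem, we can choose first $R$ and then $\phi$ so that $\nu=\nu_*$.

The number $az+\tau^{-1}(1+z/2)$ has positive imaginary part, so $\nu_*\ne0$ and the points are noncritical. Finally, $\|w_n\|_B^2\le C(1+a)N_j^{-2}\le1$. ∎

## 4 Applications to Ginzburg–Landau models

### 4.1 A stabilizer independent of the graph and the data

As in [12], we first truncate the double well to quadratic growth. A *truncated potential* is an even function $W\in C^4(\mathbb R)$ such that

- $W(u)=\frac14(u^2-1)^2$ for $|u|\le2$;
- $W''\ge1$ on $[2,\infty)$;
- $W''$ is constant on $[3,\infty)$.

Such a $W$ can be chosen piecewise polynomial.

Let $z(u)=\operatorname{sign}(u)(|u|-1)_+$. We assume that
$$z(u)\in V\quad\text{and}\quad H'(u)z(u)\ge0\qquad\text{for all }u\in u_*+V.\tag{4.1}$$
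Since $z$ is nondecreasing, this holds for $H(u)=\frac12\int|\nabla u|^2$ with periodic or Neumann conditions, or with Dirichlet values in $[-1,1]$. It also holds for the segmentation energy of [13],
$$H(u)=\tfrac12\sum_{i,j}k_{ij}(u_i-u_j)^2+\tfrac12\sum_i\lambda_i(u_i-b_i)^2,\qquad k_{ij},\lambda_i\ge0,\quad|b_i|\le1 .$$
Standard second-order finite differences are a special case.

**Theorem 3.** *For every truncated potential $W$ there is $a_0=a_0(W)\ge1$ with the following property. Let $E=H+\lambda\int W(u)\,d\mu$, where $\lambda>0$ and (4.1) holds. Suppose that*
$$a\lambda I\preceq M+\Gamma\preceq a^{3/2}\lambda I\quad\text{for some }a\ge a_0.$$
*Then (3.4) holds for every starting pair and all $\beta_n\in[0,1]$. In particular, it holds for all $\tau\in(0,\infty]$ when $\Gamma=\tau^{-1}I$ and $M=a\lambda I$ with $a\ge a_0$. This includes (1.3).*

*Proof.* Dividing by $\lambda$, assume $\lambda=1$. Assumption 1 holds with $U=3$ and $\Lambda=\Lambda(W)$. Since $W'(u)z(u)\ge z(u)^2$, equations (4.1) and (3.2) imply $\|z(u^n)\|\le\|h_n\|$. Hence
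$$\|u^n\mathbf 1_{\{|u^n|>3\}}\|\le\tfrac32\|h_n\| .$$
Normalize as in Section 3.2, allowing constants to depend on $W$. By (3.3) and (3.6),
$$\sum_{n=1}^N\|h_n\|^2\le C(a^{3/2}Z+\mathcal R).$$
Lemma 2 and the Cauchy–Schwarz inequality give, for $T\ge1$,
$$\mathcal R\le\frac{CT^3}aZ+\frac CT\Big(\frac Za\Big)^{1/2}\big(a^{3/2}Z+\mathcal R\big)^{1/2}\le C\Big(\frac{T^3}a+\frac{a^{1/4}}T\Big)Z+\frac{\mathcal R}2 .$$
Choosing $T=a^{3/10}$, we obtain
$$\mathcal R\le Ca^{-1/20}Z.\tag{4.2}$$
Proposition 1 applies when $a_0$ is large. For the last assertion, $M+\Gamma$ is a multiple of the identity, so we apply the first assertion with $a+1/(\lambda\tau)$ in place of $a$. ∎

**Remark 2.** On a finite graph with piecewise polynomial $W$, the energy is level-bounded and semi-algebraic. Under the hypotheses of Theorem 3, the proof of Theorem 1(iii) therefore gives convergence to a critical point for $\Gamma=\tau^{-1}I$ and every finite $\tau$.

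### 4.2 The quartic potential and the Cahn–Hilliard equation

On the torus $(\mathbb R/2\pi\mathbb Z)^d$ with $d\le3$, consider
$$E(u)=\int\frac12|\nabla u|^2+\frac{(u^2-1)^2}{4\varepsilon^2},\qquad f(u)=\varepsilon^{-2}(u^3-u).$$
Let $\Pi$ be the $L^2$ projection onto the trigonometric polynomials up to a given degree. On the range of $\Pi$, consider
$$\frac{3u^{n+1}-4u^n+u^{n-1}}{2\tau}=-\mathcal G\Big(-\Delta u^{n+1}+a(u^{n+1}-y^n)+\Pi(2f_n-f_{n-1})\Big).\tag{4.3}$$
Here $\mathcal G=I$ for Allen–Cahn and $\mathcal G=-\Delta$ for Cahn–Hilliard. This is Algorithm 1 with $M=aI$ and $\Gamma=\tau^{-1}\mathcal G^{-1}$. In the Cahn–Hilliard case, the starting values have equal means, $V$ consists of the polynomials of mean zero, and $\Gamma$ is set to zero on constants.

**Theorem 4.** *For every $K,\varepsilon>0$ there are $a_0$ and $C_0$, depending only on $K,\varepsilon,d$, with the following property. Suppose that $a\ge a_0$, $\beta_n\in[0,1]$, $\|w_0\|_B\le K$, and $\|u^i\|_{H^1}+\|u^i\|_\infty\le K$ for $i=-1,0$. Then, for every $\tau>0$, every polynomial degree and every $N\ge1$, scheme (4.3) satisfies*
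$$E(u^N)+\frac1{64}\Big(\|w_N\|_B^2+\sum_{n=1}^N\|w_n\|_\Gamma^2\Big)\le E(u^0)+C_0\|w_0\|_{H^1}+\|w_0\|_B^2.\tag{4.4}$$

*Proof.* We combine Proposition 2 with an induction on the energy, in the spirit of [8, 9]. Take $a\ge1$. All constants depend only on $K,\varepsilon,d$.

Using $H^1\subset L^6$, choose $C_0$ so that
$$\bar E_0\le E(u^0)+C_0\|w_0\|_{H^1},\qquad|\langle\delta f_0,v\rangle|\le C_0\|w_0\|_{H^1}+\|v\|_{L^3}^2\quad\text{for all }v.$$
Suppose that (4.4) holds at all positive indices below $N$. Then $\|u^n\|_{H^1}$, $\|f_n\|$ and $\|w_n\|_B$ are bounded for $n<N$. Inequality (3.13) gives
$$\|u^n\|_{H^1}+\|f_n\|+\|w_n\|_B\le C\qquad(0\le n\le N).\tag{4.5}$$

*Small steps.* Take $v=w_n$ in (3.1). We have
$$\langle s_n,w_n\rangle\ge\delta\big(\tfrac12\|w_n\|_M^2+\tfrac14\|w_n\|_\Gamma^2\big)+\|w_n\|_\Gamma^2 .$$
By (4.5) and Hölder's inequality,
$$\langle f_{n-1},w_n\rangle\ge\delta F(u^n)-C\|w_n\|_{L^3}^2,\qquad|\langle\delta f_{n-1},w_n\rangle|\le C\|w_{n-1}\|_{L^3}\|w_n\|_{L^3}.$$
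Sum over $n$, using the choice of $C_0$ for $\langle\delta f_0,w_1\rangle$. The right-hand side of (4.4) then bounds
$$E(u^N)+\tfrac14\|w_N\|_B^2+\sum_{n=1}^N\Big(\|w_n\|_\Gamma^2+\tfrac12\|\nabla w_n\|^2-C\|w_n\|_{L^3}^2\Big).$$
The embedding $H^1\subset L^3$ is compact. By Ehrling's lemma, there is $\tau_0>0$ such that
$$C\|v\|_{L^3}^2\le\tfrac12\|\nabla v\|^2+\tfrac12\|v\|_\Gamma^2\qquad(v\in V,\ \tau\le\tau_0).$$
This proves (4.4) for $\tau\le\tau_0$.

*Large steps.* Let $\tau>\tau_0$ and $a\ge1/\tau_0$. Then $aI\preceq B\preceq2aI$. By (3.3) and (4.5), $\|s_n\|\le C\sqrt a$. Taking $v=-\Delta u^n$ in (3.1) gives $\|u^n\|_{H^2}\le C\sqrt a$ for $1\le n\le N$. Agmon's inequality yields
$$\|u^n\|_\infty^2\le C\|u^n\|_{H^1}\|u^n\|_{H^2}\le C\sqrt a .$$
Choose $U=Ca^{1/4}\ge1$ so that $u^{-1},\dots,u^N$ and $u^0+w_0$ are bounded by $U/2$. Multiply the potential by $\chi(u/U)$, where $\chi$ is a fixed smooth cutoff supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Assumption 1 then holds with $\Lambda=CU^2=C\sqrt a$.

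For large $a_0$ we have $a\ge C_*\Lambda$. Proposition 2 proves (4.4) and closes the induction. ∎

### 4.3 The gain from large steps

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, smooth and star-shaped with respect to the origin. For a truncated potential $W$ and $0<\varepsilon\le1$, consider
$$E(u)=\int_\Omega\tfrac12|\nabla u|^2+\varepsilon^{-2}W(u),\qquad u\in-1+H_0^1(\Omega).$$
The minimum is zero, and reaching it requires removing all interfaces. We measure the phase by the Modica–Mortola function $\Theta(u)=\int_{-1}^u\sqrt{2W}$. The usual diffuse approximation of a fixed droplet has both $\varepsilon E(u)$ and $\|\Theta(u)\|_{L^1}$ of order one.

**Theorem 5.** *Fix $a\ge a_0(W)$. Let $\{u^n\}$ be generated by (1.3), with $\varepsilon^2\le\tau\le\infty$ and any $u^{-1}=u^0\in-1+H_0^1(\Omega)$. Put $\mathcal N=\varepsilon^{-4/3}+\tau^{-1}$. There are $C,c>0$, depending only on $\Omega,W,a$, such that the following statements hold.*

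(i) $E(u^n)\le Ce^{-cn/\mathcal N}E(u^0)$ *for all $n$.*

(ii) $\|\Theta(u^n)-\Theta(u^0)\|_{L^1}\le C\varepsilon E(u^0)\min\{\varepsilon n^{3/4},(n\tau)^{1/2}\}$ *for $n\ge1$.*

(iii) *If $\varepsilon E(u^0)\le K$ and $\|\Theta(u^0)\|_{L^1}\ge1/K$, then $E(u^n)\ge c_KE(u^0)$ for $n\le c_K\mathcal N$. Here $c_K>0$ depends only on $K,\Omega,W,a$.*

*Proof.* Rescale to $\Omega/\varepsilon$, and put $R=1/\varepsilon$ and $\gamma=\varepsilon^2/\tau\in[0,1]$. Until the last step, $E$ denotes the rescaled energy $\int\frac12|\nabla u|^2+W(u)$. Then $\mathcal N=R^{4/3}+\gamma R^2$. For $n\ge1$ we have $u^n\in H^2$ and
$$h_n=-\Delta u^n+f_n=\delta q_n-\gamma w_n,\qquad q_n:=\delta f_n-(a+\gamma/2)w_n.\tag{4.6}$$
We use that $\sqrt W$ is Lipschitz and $f^2\le CW$.

For the moment allow any starting pair. Fix $N\ge3$ and set
$$\mathcal I_n=E(u^n)+E(u^{n-1})+\|w_n\|^2,\qquad\mathcal I=\mathcal I_0,\qquad S=\mathcal I+\sum_{n=1}^NE(u^n).$$
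Since $A_0\le C\mathcal I$, Theorem 3, (4.2) and (3.6) give
$$\sup_n\mathcal I_n+\sum_{n\ge1}\Big(\|r_n\|^2+\gamma\|w_n\|^2+\|\delta^2f_n\|^2+\|h_n\|^2+\int\rho_n\Big)\le C\mathcal I.\tag{4.7}$$
We will show that $S\le C\mathcal N\mathcal I$.

*Step 1: first differences.* Pointwise,
$$\tfrac12w_n^2\le\delta f_n\,w_n+C\big(\rho_n+\sqrt{\rho_nW(u^n)}\big).$$
Indeed, if the segment between $u^{n-1}$ and $u^n$ avoids $(-\frac34,\frac34)$, then $f'\ge\frac12$ on it. Otherwise $|u^n|\le1+|w_n|$, so (3.5) applies. In that case either $|w_n|\ge\frac18$, or $|u^n|\le\frac78$ and $W(u^n)\ge c$. The inequality follows in both situations.

Summation by parts gives
$$\sum_{n=1}^N\langle\delta f_n,w_n\rangle=\langle f_N,w_N\rangle-\langle f_0,w_0\rangle-\sum_{n=1}^N\langle f_{n-1},r_n\rangle\le C(\mathcal IS)^{1/2}.$$
Thus $\sum_{n=1}^N\|w_n\|^2\le C(\mathcal IS)^{1/2}$. For $n\ge2$ we also have $\|\nabla w_n\|^2=\langle\delta h_n-\delta f_n,w_n\rangle$. Summation by parts and (4.7) bound $\sum_{n=2}^N\langle\delta h_n,w_n\rangle$ by $C\mathcal I$. Hence
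$$\sum_{n=1}^N\|w_n\|_{H^1}^2\le C(\mathcal IS)^{1/2}.\tag{4.8}$$

*Step 2: a summed Pohozaev identity.* Write $\mathsf X=x\cdot\nabla$, and let $\nu$ be the outer normal. For $v\in H^2$ constant on the boundary, the Pohozaev identity [10] states that
$$Q(v):=\langle\Delta v,\mathsf Xv\rangle=\frac{d-2}2\|\nabla v\|^2+\frac12\int_{\partial(\Omega/\varepsilon)}(x\cdot\nu)|\partial_\nu v|^2 .$$
Thus $Q$ is a nonnegative quadratic form, and $Q(v)\le CR\|\Delta v\|\|\nabla v\|$.

Test (4.6) with $\mathsf Xu^n$ and sum by parts in $n$. With sums over $2\le n\le N$,
$$\sum\Big(Q(u^n)+d\int W(u^n)\Big)=\gamma\sum\langle w_n,\mathsf Xu^n\rangle-\langle q_N,\mathsf Xu^N\rangle+\langle q_1,\mathsf Xu^1\rangle+\sum\langle q_{n-1},\mathsf Xw_n\rangle .$$
The first term on the right is at most $CR(\gamma\mathcal IS)^{1/2}$. The endpoint terms are at most $CR\mathcal I$.

By (4.6), $q_{n-1}=\Delta w_n-(a+\frac32\gamma)w_n-h_{n-1}$. Therefore
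$$\langle q_{n-1},\mathsf Xw_n\rangle=Q(w_n)+\tfrac d2\big(a+\tfrac32\gamma\big)\|w_n\|^2-\langle h_{n-1},\mathsf Xw_n\rangle .$$
Using (4.7) and (4.8), we obtain
$$\sum\Big(Q(u^n)+d\int W(u^n)\Big)\le\sum Q(w_n)+C\mathcal B,\tag{4.9}$$
where
$$\mathcal B=R\mathcal I+(\mathcal IS)^{1/2}+R\,\mathcal I^{3/4}S^{1/4}+R(\gamma\mathcal IS)^{1/2}.$$

Next we absorb $\sum Q(w_n)$. By (4.6) and (4.7), $Q(u^n)\le CR\mathcal I$ for $n\ge1$. For $n\ge3$ we have $\Delta r_n=\delta^2f_n-\delta^2h_n$ and $\|\nabla r_n\|^2\le\|r_n\|\|\Delta r_n\|$. Hence $\sum_{n\ge3}Q(r_n)\le CR\mathcal I$. In terms of the symmetric bilinear form of $Q$,
$$\sum_{n=3}^NQ(w_n)=Q(u^N,w_N)-Q(u^2,w_2)-\sum_{n=3}^NQ(u^{n-1},r_n).$$
It follows that $\sum_{n=2}^NQ(w_n)\le\frac12\sum_{n=2}^NQ(u^n)+CR\mathcal I$. Inserting this into (4.9) gives
$$\sum_{n=2}^N\int W(u^n)\le C\mathcal B.\tag{4.10}$$

*Step 3: the gradient energy.* Let $\kappa=W''(3)$. Write $u^n+1=v_1+v_2$, where $v_1,v_2$ vanish on the boundary and
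$$(\kappa-\Delta)v_1=\kappa(u^n+1)-f_n,\qquad(\kappa-\Delta)v_2=h_n .$$
The first right-hand side is uniformly bounded. The maximum principle and the interior and boundary $W^{2,p}$ estimates with $p>d$ [6, Chapter 9] give $\|\nabla v_1\|_\infty\le C$. This bound is uniform in $\varepsilon$, because the dilated boundaries are uniformly smooth. Also $\|\nabla v_2\|\le C\|h_n\|$. Hence
$$\int_{\{|u^n|<3/4\}}|\nabla u^n|^2\le C\int W(u^n)+C\|h_n\|^2 .$$
Testing (4.6) with $f_n$ gives $\int f'(u^n)|\nabla u^n|^2\le\frac14\|h_n\|^2$. Since $f'\ge-1$ everywhere and $f'\ge\frac12$ for $|u|\ge\frac34$, we conclude that
$$E(u^n)\le C\int W(u^n)+C\|h_n\|^2 .$$
With (4.7) and (4.10), this gives $S\le C\mathcal B$. Young's inequality now yields $S\le C(R^{4/3}+\gamma R^2)\mathcal I$.

*Step 4: conclusion.* The preceding estimates apply from every starting index $j$. By (4.7) and (4.8),
$$N\,\mathcal I_{j+N}\le C\sum_{n=j+1}^{j+N}\mathcal I_n\le C\mathcal N\mathcal I_j .$$
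Thus $\mathcal I_n$ halves in $O(\mathcal N)$ steps, and grows by at most a fixed factor in between. This proves (i).

For (ii), use $|\delta\Theta(u^j)|\le C(\sqrt{W(u^j)}+|w_j|)|w_j|$. By (4.7) and (4.8),
$$\|\Theta(u^n)-\Theta(u^0)\|_{L^1}\le C(n\mathcal I)^{1/2}\Big(\sum_{j=1}^n\|w_j\|^2\Big)^{1/2}\le C\mathcal I\min\{n^{3/4},(n/\gamma)^{1/2}\}.$$
Returning to $\Omega$ gives (ii).

In the original variables, Poincaré's inequality gives
$$\|\Theta(u)\|_{L^1}\le C\|\nabla\Theta(u)\|_{L^1}\le C\varepsilon E(u).$$
For $n\le c_K\mathcal N$ with $c_K$ small, (ii) implies $\|\Theta(u^n)\|_{L^1}\ge1/(2K)$. This proves (iii). ∎

**Remark 3.** Consider instead the range $\tau\le1/(2L)$ of [13], where $L=\varepsilon^{-2}\|W''\|_\infty$. Let $M\succeq0$ and $\beta_n\in[0,1]$ be arbitrary, with $u^{-1}=u^0$. The standard test with $w_n$ gives
$$E(u^N)+\Big(\frac1\tau-\frac{3L}2\Big)\sum_{n=1}^N\|w_n\|^2\le E(u^0).$$
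The argument of Step 4 then yields the bound in (ii) with $(n\tau)^{1/2}$. For data as in (iii), at least $c_K/\tau\ge c\,\varepsilon^{-2}$ iterations are therefore needed to bring the energy below a small fixed fraction of its initial value. This is the time scale found for first-order splitting in [5]. By Theorem 5, every $\tau\ge\varepsilon^{4/3}$ in (1.3) improves the count by a factor of order $\varepsilon^{-2/3}$, still with one constant-coefficient linear solve per iteration.

## 5 Conclusion

For a convex quadratic implicit part and a $C^{3,1}$ explicit part, a large preconditioner replaces the step size restriction of the second-order convex splitting algorithm, even at full extrapolation. This gives unconditional stability of the classical stabilized BDF2 scheme in the settings of Theorems 3 and 4. It also gives a sharp global acceleration result in the setting of Theorem 5.

The constants $a_0$ produced by the proof are large, and we have not tried to optimize them. The cancellation of the cubic term uses that $H$ is quadratic, so nonsmooth models such as SCAD-regularized least squares are not covered. It would be useful to determine the smallest admissible stabilizer. Another question is whether the large-step iterates follow a geometric flow through singularities, as Allen–Cahn solutions do [7].
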